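# Optimal Small-Loss Swap Regret with Many Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study swap regret when the number of actions $N$ is very large. Known algorithms either pay a term polynomial in $N$, or have regret that grows with the horizon $T$ even when some action never loses. We remove both limitations by restarting a hierarchy of learners at times determined by their own losses. If the best action has loss at most $L$, with $\ln N\le L\le N^{1-o(1)}$, the minimax swap regret is $\Theta(L\ln\ln N/\ln L)$, however long the game lasts. When $L$ is a non-integer power of $\ln N$, we also find the leading constant, with or without a multiplicative slack against the best swap. The lower bound needs only $L$ rounds, so it also determines the worst-case swap regret, $\Theta(T\ln\ln N/\ln T)$, in the same range.

## 1. Introduction

In prediction with expert advice, a learner picks a distribution $p_t$ over $N$ actions in each round $t$ and then observes a loss vector $\ell_t\in[0,1]^N$. Its cumulative loss $\widehat L=\sum_{t=1}^T\langle p_t,\ell_t\rangle$ is usually compared with $L^*=\min_i\sum_{t=1}^T\ell_t(i)$. A stronger benchmark may replace each action by another one:

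$$
L^{\rm sw}=\min_{\phi:[N]\to[N]}\ \sum_{t=1}^T\sum_{i=1}^N p_t(i)\,\ell_t(\phi(i))\ \le\ L^*.
$$

For $c\ge1$, we write

$$
R_c=\widehat L-c\,L^{\rm sw}.
$$

Then $R_1$ is the *swap regret*, whose minimization leads to correlated equilibria (Foster and Vohra, 1997; Blum and Mansour, 2007). For $c>1$, $R_c$ is its approximate version.

Two kinds of guarantees are available. The reduction of Blum and Mansour (2007) gives $R_1=O(\sqrt{L^*N\ln N}+N\ln N)$. This is a *small-loss* bound, since it does not involve $T$. For $L^*\le N$, however, it is no better than the trivial bound $R_1\le\widehat L=O(L^*+\ln N)$ of multiplicative weights. Dagan et al. (2024) and Peng and Rubinstein (2024) achieve $R_1=O(T\ln\ln N/\ln T)$ for $T\le N$, which is nontrivial after polylogarithmically many rounds but does not improve when $L^*$ is small. We therefore ask:

> Can the swap regret be $o(L^*)$ when $L^*$ is far below $N$ and the horizon is arbitrary? If so, what is the optimal rate?

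There are three obstacles.

- The algorithms for large $N$ freeze their distributions over long intervals, and a frozen distribution can lose in every round while $L^*=0$.
- They restart on a fixed schedule, so the total cost of restarts grows with $T$.
- Their lower bounds miss the upper bound by powers of $\ln T$. The whole gain over the trivial bound is less than one such power, so the rate is undetermined even for $L^*=\Theta(T)$.

Our starting point is the problem-dependent intervals of Zhang, Liu and Zhou (2019), who open a new interval whenever a learner's cumulative loss crosses a threshold. We apply this rule recursively, so that each learner decides when the next one is restarted. A learner then hardly moves within one of its own intervals, and freezing becomes unnecessary. Each restart costs only a small fraction of the loss that triggered it. We complement this algorithm with a new lower bound.

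With $L$ a bound on $L^*$ and $\beta=\ln L/\ln\ln N$, our results are as follows.

1. The minimax swap regret is $\Theta(L/\beta)$ for $\ln N\le L\le N^{1-o(1)}$, and this rate is attained without knowing $L$. The same rate holds with $T$ in place of $L$.
2. For fixed $c\ge1$ and fixed non-integer $\beta>1$, the minimax value of $R_c$ is
$$
(1+o(1))\,\frac{L}{1+c+\dots+c^{\lfloor\beta\rfloor-1}}.
$$
3. For fixed $c>1$, it is $L^{1-\Theta(\ln c/\ln\ln N)}$ when $\beta\to\infty$ and $\ln L\le(\ln N)^{1/3}$.

## 2. Related Work

Blum and Mansour (2007) run one external-regret learner per action and play a stationary distribution. With multiplicative weights at rate $\eta\le1/2$, their reduction gives

$$
\widehat L\le(1+\eta)L^{\rm sw}+\frac{N\ln N}{\eta}. \tag{1}
$$

They and Ito (2020) also prove lower bounds polynomial in $N$. Those bounds concern the swap regret of *sampled* actions against an adaptive adversary. Like the two papers discussed next, we evaluate the distributions $p_t$ themselves.

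The closest works are Dagan et al. (2024) and Peng and Rubinstein (2024). They arrange the rounds in an $M$-ary tree of depth $D$ and average one learner per level. The loss of each level cancels against the swap benchmark of the level above, which gives swap regret $\varepsilon T$ after $(\ln N/\varepsilon)^{O(1/\varepsilon)}$ rounds. We borrow this cancellation. Their schedule, however, cannot exploit small losses. If one action always has loss $0$ and the others have loss $1$, every level plays uniformly in a $1/M$ fraction of the rounds, and the swap regret is $\Omega(T/M)$.

For large $N$, both papers prove lower bounds of the form $T/(\ln T)^a$ with a constant $a>1$. Their instances use a tree over time in which deeper nodes have better actions, and ours shares this outline. The difference is that our actions are tables of guesses for hidden labels. This forces the learner to keep changing actions and allows a branching factor polynomial in $\ln N$. Faster rates are known under additional structure, such as one-dimensional convex losses (Hu et al., 2026) or linear swaps (Anagnostides et al., 2026).

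Small-loss bounds for external regret go back to Littlestone and Warmuth (1994), and Foster et al. (2016) study their approximate form in games. They have recently been obtained for feedback graphs (Zhang et al., 2026) and under privacy (Li and Ye, 2026). We know of no earlier nontrivial small-loss bound for swap regret with $L^*\ll N$.

The loss-triggered *markers* are due to Zhang, Liu and Zhou (2019), who use a single sequence of them for the adaptive regret of smooth functions. The fact that decreasing weights make multiplicative weights stable underlies the shrinking dartboard algorithm of Geulen et al. (2010).

## 3. Main Results

We begin with two properties of the base learner. We then describe the algorithm, give the lower bound, and combine the two. Throughout, $N\ge16$ and

$$
G_k(c)=1+c+\dots+c^{k-1},\qquad G_0(c)=0.
$$

For an interval $I$, let $L^*(I)=\min_i\sum_{t\in I}\ell_t(i)$.

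### 3.1 Hedge between Two Markers

By *Hedge with rate $\eta$* we mean the learner that starts from $w_1(i)=1$, plays $p_t\propto w_t$, and updates $w_{t+1}(i)=w_t(i)(1-\eta\ell_t(i))$.

**Lemma 1** (Arora et al., 2012, Theorem 2.1). *If Hedge with rate $\eta\le1/2$ is started in the first round of an interval $I$, then*

$$
\sum_{t\in I}\langle p_t,\ell_t\rangle\le(1+\eta)L^*(I)+\frac{\ln N}{\eta}.
$$

Until Hedge has accumulated a loss of order $1/\eta$, swaps are hardly more powerful than fixed actions.

**Lemma 2.** *Let $[a,b]$ be an interval within one run of Hedge with rate $\eta\le 1/2$, and suppose $\eta\sum_{t=a}^{b-1}\langle p_t,\ell_t\rangle\le\gamma\le1$. Then, for every $\phi:[N]\to[N]$,*

$$
\sum_{t=a}^b\sum_i p_t(i)\,\ell_t(\phi(i))\ge(1-\gamma)L^*([a,b]).
$$

**Remark:** The length of $[a,b]$ plays no role. This is why the intervals should be cut according to the learner's loss.

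### 3.2 An Algorithm with Nested Markers

#### 3.2.1 The Procedure

Our algorithm, Hedge with Nested Markers (HNM), takes a depth $D\ge1$, a factor $c\ge1$ and an accuracy $\gamma\in(0,1/2]$. Define

$$
K=\frac{2c\ln N}{\gamma^2},\qquad \rho=\frac{c(1-\gamma)}{(1+\gamma)^2}.
$$

Level $h\in[D]$ is a copy of Hedge with threshold, rate and mixing weight

$$
C_h=K^{D-h},\qquad \eta_h=\frac{\gamma}{C_h},\qquad \alpha_h=\frac{\rho^{h-1}}{G_D(\rho)}.
$$

When a level has lost $C_h$ since its last marker, it places a new marker. The level keeps its own weights, and all deeper levels start afresh.

**Algorithm 1: Hedge with Nested Markers (HNM)**

Set $w_h=(1,\dots,1)$ and $z_h=0$ for all $h\in[D]$. In each round $t$:

1. Let $p_{t,h}\propto w_h$, play $p_t=\sum_h\alpha_hp_{t,h}$, and observe $\ell_t$.
2. For each $h$, add $\langle p_{t,h},\ell_t\rangle$ to $z_h$ and multiply each $w_h(i)$ by $1-\eta_h\ell_t(i)$.
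3. If $z_k\ge C_k$ for some $k$, take the smallest such $k$ and:
   - declare round $t+1$ a marker of levels $k,\dots,D$;
   - set $z_h=0$ for all $h\ge k$;
   - set $w_h=(1,\dots,1)$ for all $h>k$.

The markers of level $h$ cut $[T]$ into a partition $\mathcal P_h$, and we put $\mathcal P_0=\{[T]\}$. Each $\mathcal P_h$ refines $\mathcal P_{h-1}$, as illustrated in Fig. 1.

```
t    1  2  3  4  5  6  7  8  9 10 11 12 13 14
P_0 [                                        ]
P_1 [             ][                   ][    ]
P_2 [    ][       ][ ][          ][    ][    ]
```

*Figure 1: Nested problem-dependent intervals. Level $h$ makes one run on each interval of $\mathcal P_{h-1}$, and its loss determines the additional cuts in $\mathcal P_h$.*

#### 3.2.2 Theoretical Guarantees

Define

$$
\widehat L_h=\sum_{t=1}^T\langle p_{t,h},\ell_t\rangle,\qquad
X_h=\widehat L_h+C_h|\mathcal P_{h-1}|,\qquad
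Y_h=\sum_{I\in\mathcal P_h}L^*(I).
$$

By Lemma 2, no swap of level $h$ achieves a loss much below $Y_h$. The next lemma shows that level $h+1$ nearly achieves $Y_h$.

**Lemma 3.** *HNM satisfies $X_1\le(1+\gamma)L^*+K^D$ and*

$$
X_{h+1}\le(1+\gamma)Y_h+\frac{\gamma}{c}X_h,\qquad 1\le h<D.
$$

Combining the two lemmas gives our main upper bound.

**Theorem 1.** *For every $T$ and every loss sequence, HNM satisfies*

$$
R_c\le\kappa\,(L^*+K^D),\qquad\text{where }\ \kappa=\frac{e^{4\gamma D}}{G_D(c)}.
$$

**Remark:** First, taking $c=1$, $D=\lceil e/\varepsilon\rceil$ and $\gamma=1/(4D)$ gives

$$
R_1\le\varepsilon L^*+(\ln N/\varepsilon)^{O(1/\varepsilon)},
$$

which has no dependence on $T$, not even a logarithmic one. Second, HNM is deterministic, so the bound holds against adaptive adversaries. Finally, a round takes $O(DN)$ arithmetic operations.

The depth can be tuned online.

**Theorem 2.** *There is a deterministic learner, given only $N$, such that for every $T$ and every loss sequence,*

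$$
R_1=O\!\left(\frac{\bar L\,\ln\ln(N\bar L)}{\ln\bar L}\right),\qquad\text{where }\ \bar L=L^*+\ln N.
$$

Theorem 1 has two further consequences. The first is an adaptive version. Let $R_c(I)$ denote $R_c$ computed on the rounds of $I$ alone.

**Corollary 1.** *Restart HNM whenever every action has lost at least $K^D/\gamma$ since the previous restart. Then, for every interval $I$,*

$$
R_c(I)\le\kappa\big((1+\gamma)L^*(I)+K^D\big)+4K^D/\gamma.
$$

For the second, consider a game with $N$ actions per player and costs in $[0,1]$. Call a distribution over action profiles a *$(c,\delta)$-correlated equilibrium* if each player's expected cost is at most $\delta$ plus $c$ times her expected cost under any swap.

**Corollary 2.** *Let $\varepsilon,\delta\in(0,1]$. Suppose every player runs HNM on her expected cost vectors, with $c=1+\varepsilon$, $\gamma=\varepsilon/16$ and $D=\lceil(4/\varepsilon)\ln(4/\delta)\rceil$. After $T\ge(1024\ln N/\varepsilon^2)^D$ rounds, the average of the product distributions played is a $(1+\varepsilon,\delta)$-correlated equilibrium.*

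**Remark:** If all costs are at least $\mu$, then $\delta=\varepsilon\mu$ gives a purely multiplicative equilibrium with factor $1+2\varepsilon$. The exponent of $\ln N$ is logarithmic in $1/\mu$, whereas the additive guarantees give an exponent linear in $1/\mu$.

### 3.3 A Lower Bound

The following theorem applies to randomized learners that know all the parameters, and its adversary is oblivious.

**Theorem 3.** *Let $c\ge1$, and let $H,M,q\ge2$, $1\le r\le H$ and $1\le T\le M^H$ be integers with*

$$
N\ge T\,(H+1)^r\,q^{rM}. \tag{2}
$$

*There is a distribution over loss sequences of length $T$, all satisfying $L^*\le T\,G_{H-1}(c)/G_H(c)$, under which the following hold for every learner.*

*(i) If $r=H$, then $\displaystyle\mathbb E[R_c]\ge T\Big(\frac1{G_H(c)}-\frac{2cHM}{q}\Big)$.*

*(ii) If $c=1$, then $\displaystyle\mathbb E[R_1]\ge T\Big(\frac1H-\frac{2rM}{q}-\frac1{r^2}\Big)$.*

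**Remark:** Part (i) gives the exact constant. Part (ii) loses a constant factor but allows $r\approx2\sqrt H$. This saving in (2) lets us handle horizons up to $N^{1-o(1)}$.

### 3.4 The Minimax Rates

Let $V_c(N,L)$ be the infimum over learners of the supremum of $\mathbb E[R_c]$ over all loss sequences, of any length, with $L^*\le L$. Let $U(N,T)$ be the minimax value of $\mathbb E[R_1]$ over all sequences of length $T$. Recall that $\beta=\ln L/\ln\ln N$.

**Theorem 4.** *The following hold as $N\to\infty$.*

*(a) Uniformly over $L$ and $T$ between $\ln N$ and $N\exp(-(\ln N)^{3/4})$,*

$$
V_1(N,L)=\Theta\!\left(\frac{L\ln\ln N}{\ln L}\right),\qquad
U(N,T)=\Theta\!\left(\frac{T\ln\ln N}{\ln T}\right).
$$

*(b) For fixed $c\ge1$ and fixed non-integer $\beta>1$,*

$$
V_c(N,L)=(1+o(1))\,\frac{L}{G_{\lfloor\beta\rfloor}(c)}.
$$

*(c) For fixed $c>1$, if $\beta\to\infty$ and $\ln L\le(\ln N)^{1/3}$, then*

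$$
L\,c^{-(4+o(1))\beta}\le V_c(N,L)\le L\,c^{-(1-o(1))\beta}.
$$

**Remark:** Part (a) answers the question in Section 1. It also shows that the worst-case rate of Dagan et al. (2024) and Peng and Rubinstein (2024) is optimal in this range, including the factor $\ln\ln N$.

Part (c) explains why our bounds involve $L^*$ and not only $L^{\rm sw}$. A guarantee of the form $\widehat L\le cL^{\rm sw}+f(N)$, as in (1), requires $f(N)\ge\exp((1-o(1))(\ln N)^{1/3})$ for every constant $c$. Thus $f$ cannot be polylogarithmic.

## 4. Analysis

This section proves the lemmas and theorems. The two corollaries are proved in the appendices.

### 4.1 Proof of Lemma 2

Let $W_t=\sum_iw_t(i)$. The update gives $W_{t+1}=W_t(1-\eta\langle p_t,\ell_t\rangle)$, so

$$
W_b\ge W_a\Big(1-\eta\sum_{t=a}^{b-1}\langle p_t,\ell_t\rangle\Big)\ge(1-\gamma)W_a.
$$

Weights never increase. Hence, for all $t\in[a,b]$ and all $i$,

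$$
p_t(i)=\frac{w_t(i)}{W_t}\ge\frac{w_b(i)}{W_a}\ge(1-\gamma)\,p_b(i).
$$

Since losses are nonnegative,

$$
\sum_{t=a}^b\sum_ip_t(i)\ell_t(\phi(i))
\ge(1-\gamma)\sum_ip_b(i)\sum_{t=a}^b\ell_t(\phi(i))
\ge(1-\gamma)L^*([a,b]).\qquad\blacksquare
$$

### 4.2 Proof of Lemma 3

We first count intervals. An interval of $\mathcal P_h$ either ends together with an interval of $\mathcal P_{h-1}$, or ends because level $h$ has lost at least $C_h$ on it. Therefore $|\mathcal P_h|\le|\mathcal P_{h-1}|+\widehat L_h/C_h$, that is,

$$
C_h|\mathcal P_h|\le X_h. \tag{3}
$$

Level $h$ makes one run of Hedge on each interval of $\mathcal P_{h-1}$, with rate $\eta_h=\gamma/C_h\le\gamma$. Put $C_0=K^D$. Summing Lemma 1 over these runs gives

$$
\begin{aligned}
X_h&\le(1+\gamma)Y_{h-1}+\Big(\frac{\ln N}{\gamma}+1\Big)C_h|\mathcal P_{h-1}|\\
&\le(1+\gamma)Y_{h-1}+\frac{\gamma}{c}\,C_{h-1}|\mathcal P_{h-1}|,
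\end{aligned}
$$

where we used $\ln N/\gamma+1\le2\ln N/\gamma=\gamma K/c$.

For $h=1$, we have $Y_0=L^*$ and $|\mathcal P_0|=1$, which proves the first claim. For $h\ge2$, applying (3) to level $h-1$ proves the second. $\blacksquare$

### 4.3 Proof of Theorem 1

Fix $\phi$, and let $L_h^\phi=\sum_t\sum_ip_{t,h}(i)\ell_t(\phi(i))$.

Consider $[a,b]\in\mathcal P_h$. Level $h$ is not restarted inside this interval. Its loss on $[a,b-1]$ is less than $C_h=\gamma/\eta_h$, since otherwise the interval would have ended earlier. So Lemma 2 applies, and summing over $\mathcal P_h$ yields $L_h^\phi\ge(1-\gamma)Y_h$.

For $h<D$, Lemma 3 then gives

$$
cL_h^\phi\ge c\,\frac{1-\gamma}{1+\gamma}\Big(X_{h+1}-\frac\gamma cX_h\Big)
\ge(1+\gamma)\rho X_{h+1}-\gamma X_h.
$$

Since $\widehat L_h\le X_h$, we obtain

$$
\widehat L_h-cL_h^\phi\le(1+\gamma)(X_h-\rho X_{h+1}). \tag{4}
$$

With $X_{D+1}=0$, (4) also holds for $h=D$, because $L_D^\phi\ge0$.

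Both the learner's loss and the swapped loss are linear in $p_t$. Multiplying (4) by $\alpha_h$ and summing, we get

$$
\begin{aligned}
\widehat L-c\sum_t\sum_ip_t(i)\ell_t(\phi(i))
&\le\frac{1+\gamma}{G_D(\rho)}\sum_{h=1}^D\big(\rho^{h-1}X_h-\rho^hX_{h+1}\big)\\
&=\frac{(1+\gamma)X_1}{G_D(\rho)}\le\frac{e^{2\gamma}(L^*+K^D)}{G_D(\rho)}.
\end{aligned}
$$

Finally, $1-\gamma\ge e^{-2\gamma}$ for $\gamma\le1/2$. Thus $\rho\ge ce^{-4\gamma}$ and $G_D(\rho)\ge e^{-4\gamma(D-1)}G_D(c)$. Maximizing over $\phi$ proves the theorem. $\blacksquare$

### 4.4 Proof of Theorem 2

First suppose that a bound $L\ge\max\{L^*,\ln N\}$ is known. Run HNM with $c=1$ and

$$
x=\frac{\ln L}{7\ln\ln(NL)},\qquad D=\max\{1,\lfloor x\rfloor\},\qquad\gamma=\frac1{4D}.
$$

Then $\kappa=e/D$ and $K=32D^2\ln N$.

- If $x\ge1$, then $K\le32\ln^3(NL)\le\ln^7(NL)$, because $\ln(NL)\ge e$. Hence $K^D\le L$ and $R_1\le2eL/D\le4eL/x$.
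- If $x<1$, then $R_1\le e(L+32\ln N)\le33eL/x$.

In both cases,

$$
R_1\le231e\cdot\frac{L\ln\ln(NL)}{\ln L}. \tag{5}
$$

When no bound is known, we proceed in stages $j=1,2,\dots$. Stage $j$ runs a fresh copy tuned for $L_j=2^j\ln N$, and ends once every action has lost more than $L_j-1$ within the stage. The best action of the stage loses at most $L_j$, so (5) applies to it. If the last stage is $J$, then $J=1$ or $L^*>L_{J-1}-1$. In either case $L_J\le2\bar L$.

The total swap regret is at most the sum over stages, since a separate swap in each stage can only lower the benchmark. The ratio of consecutive terms $L_j/\ln L_j$ is at least $2/(1+\ln2)>1$. So the sum of the bounds (5) is within a constant factor of its last term. $\blacksquare$

### 4.5 Proof of Theorem 3

**The tree.** Identify the rounds with the first $T$ leaves, from left to right, of the complete $M$-ary tree of height $H$. Delete the nodes that have no round below them. Every remaining node corresponds to an interval of rounds, and *starts* at the first of them. Let $v_h(t)$ be the ancestor of round $t$ at depth $h$, so that $v_0(t)$ is the root and $v_H(t)$ is the leaf $t$. Give every non-root node an independent uniform label in $[q]$.

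**The actions.** An action is a triple $(u,A,s)$ consisting of

- an address $u\in[T]$;
- a set of depths $A\subseteq[H]$ with $|A|\le r$;
- a table $s:A\times[M]\to[q]$.

For each $h\in A$, the action guesses that the $j$-th child of $v_{h-1}(u)$ has label $s(h,j)$. Guesses for deleted children are ignored. A node whose label is guessed correctly is a *hit* of the action.

There are at most $T(H+1)^rq^{rM}$ triples. By (2), we can include all of them and add duplicates to reach $N$ actions. The action set does not depend on the labels.

**The losses.** The *rank* of action $i$ in round $t$ is the largest $h$ such that $v_h(t)$ is a hit of $i$, or $0$ if there is none. An action of rank $h$ has loss

$$
\lambda_h=\frac{G_{H-h}(c)}{G_H(c)}.
$$

These values decrease from $\lambda_0=1$ to $\lambda_H=0$, and

$$
\lambda_h-c\lambda_{h+1}=\frac1{G_H(c)},\qquad0\le h<H. \tag{6}
$$

An action with $A=\{1\}$ and all guesses correct has rank $1$ in every round. Hence $L^*\le\lambda_1T$, as claimed.

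**Step 1: little probability is placed on an action before its last hit.** Let $\tau(i)$ be the latest start of a hit of $i$, with $\tau(i)=0$ if $i$ has no hits. Call a pair $(t,i)$ *early* if $t\le\tau(i)$ and *late* otherwise. Define

$$
Z=\sum_{(t,i)\text{ early}}p_t(i).
$$

The vectors $\ell_1,\dots,\ell_{t-1}$ depend only on the labels of nodes that start before round $t$. Thus $p_t$ is independent of the labels of nodes that start in round $t$ or later. The pair $(t,i)$ is early exactly when one of the latter nodes is a hit of $i$. This event is independent of $p_t$, and has probability at most $rM/q$ because $i$ makes at most $rM$ guesses. Therefore

$$
\mathbb E[Z]\le\frac{TrM}{q}. \tag{7}
$$

**Step 2: the late ranks come from a single path.** Fix $i=(u,A,s)$ and put $u'=\max\{\tau(i),1\}$. We claim that if $(t,i)$ is late and $i$ has rank $h$ in round $t$, then

$$
h<H\qquad\text{and}\qquad v_g(t)=v_g(u')\ \text{ for all }g\le h. \tag{8}
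$$

This is clear for $h=0$. If $h\ge1$, then $v_h(t)$ is a hit, so it starts no later than $\tau(i)<t$. It therefore contains the two distinct rounds $u'=\tau(i)$ and $t$, which gives (8).

**Step 3: the swap.** List the possible late ranks of $i$ as

$$
(A\cup\{0\})\setminus\{H\}=\{a_0<a_1<\dots<a_k\},\qquad a_0=0.
$$

Note that $k\le\min\{r,H-1\}$.

*Case $k<r$.* Let $\phi(i)$ have address $u'$, depths $\{a_0+1,\dots,a_k+1\}$, and all guesses correct. Suppose $(t,i)$ is late and $i$ has rank $a_j$. By (8), $v_{a_j+1}(t)$ is a child of $v_{a_j}(u')$, so it is a hit of $\phi(i)$. Thus $\phi(i)$ has rank at least $a_j+1$, and (6) gives

$$
\ell_t(i)-c\,\ell_t(\phi(i))\ge\frac1{G_H(c)}. \tag{9}
$$

If $r=H$, this case covers every action. For early pairs, the left side of (9) is at least $-c$. Consequently,

$$
R_c\ge\frac{T-Z}{G_H(c)}-cZ\ge\frac{T}{G_H(c)}-2cZ,
$$

and (7) proves part (i).

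*Case $k=r$.* This case is needed only for part (ii), so let $c=1$ and $\lambda_h=1-h/H$. The action described above has one depth too many, and we drop the least useful one.

Let $m(i)=\sum_tp_t(i)$. For $j\in[r]$, let $d_j=a_j-a_{j-1}$, and let $m_j$ be the sum of $p_t(i)$ over the late pairs in which $i$ has rank $a_j$. By the Cauchy–Schwarz inequality,

$$
\sum_{j=1}^r\sqrt{m_jd_j}\le\sqrt{m(i)\,H}.
$$

Hence some $j\in[r]$ satisfies $m_jd_j\le m(i)H/r^2$. Define $\phi(i)$ as before, but omit the depth $a_j+1$.

Inequality (9) still holds for late pairs of rank other than $a_j$. For late pairs of rank $a_j$, (8) with $g=a_{j-1}$ shows that $\phi(i)$ has rank at least $a_{j-1}+1$. So (9) fails by at most $d_j/H$. The total shortfall for action $i$ is at most $m_jd_j/H\le m(i)/r^2$.

Summing over all actions and using $\sum_im(i)=T$, we obtain

$$
R_1\ge\frac TH-2Z-\frac T{r^2}.
$$

Together with (7), this proves part (ii). $\blacksquare$

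### 4.6 Proof of Theorem 4

Write $n=\ln N$, so that $L=n^\beta$. Condition (2) becomes

$$
\ln T+r\ln(H+1)+rM\ln q\le n. \tag{10}
$$

A lower bound in expectation over loss sequences implies the same bound for some fixed sequence in the support.

**Part (a).** The upper bounds follow from (5), since $\ln\ln(NL)\le\ln(2n)$ and $L^*\le T$.

For the lower bounds, apply Theorem 3(ii) with

$$
T=\lfloor L\rfloor,\quad M=\lceil n^{1/5}\rceil,\quad H=\lceil5\beta\rceil,\quad r=\lceil2\sqrt H\rceil,\quad q=8rMH.
$$

Since $1\le\beta\le n/\ln n$, for large $N$ we have $5\le H\le\min\{6\beta,n\}$. Also $r\le H$ and $M^H\ge L$. Moreover,

$$
r\ln(H+1)+rM\ln q=O(n^{7/10}\ln n)\le n^{3/4}
$$

for large $N$, while $\ln T\le n-n^{3/4}$. So (10) holds, and

$$
\mathbb E[R_1]\ge T\Big(\frac1H-\frac1{4H}-\frac1{4H}\Big)\ge\frac{\lfloor L\rfloor}{12\beta}.
$$

The sequences have length $\lfloor L\rfloor$, so this bounds both $V_1(N,L)$ and $U(N,\lfloor L\rfloor)$ from below.

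**Part (b).** Let $D=\lfloor\beta\rfloor$ and $\gamma=1/\ln n$. Since $D<\beta$, we have $K^D=(2cn\ln^2n)^D=o(L)$. Theorem 1 then gives $R_c\le(1+o(1))L/G_D(c)$.

For the lower bound, apply Theorem 3(i) with

$$
H=r=D+1,\quad T=\Big\lfloor\frac{L\,G_{D+1}(c)}{G_D(c)}\Big\rfloor,\quad M=\lceil T^{1/H}\rceil,\quad q=\lceil n\rceil M.
$$

Then $L^*\le L$. Since $\beta<H$, the left side of (10) is $O(n^{\beta/H}\ln n)=o(n)$. Hence

$$
\mathbb E[R_c]\ge(1-o(1))\frac{T}{G_{D+1}(c)}=(1-o(1))\frac{L}{G_D(c)}.
$$

**Part (c).** Let $\gamma=1/\ln n$ and $D=\lfloor\ln L/\ln K\rfloor=(1-o(1))\beta$. Theorem 1 gives

$$
R_c\le2Le^{4\gamma D}c^{1-D}=L\,c^{-(1-o(1))\beta}.
$$

For the lower bound, apply Theorem 3(i) with

$$
T=\lfloor L\rfloor,\quad M=\lceil n^{1/4}\rceil,\quad H=r=\lceil4\beta\rceil,\quad q=\lceil4cHM\,G_H(c)\rceil.
$$

Then $M^H\ge L$ and $L^*\le L$. Both $H$ and $\ln q$ are $O(n^{1/3})$, so the left side of (10) is $O(n^{11/12})$. Therefore

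$$
\mathbb E[R_c]\ge\frac{T}{2G_H(c)}\ge\frac{(c-1)T}{2c^H}=L\,c^{-(4+o(1))\beta}.\qquad\blacksquare
$$

## 5. Conclusion and Future Work

Nested problem-dependent intervals give swap regret bounds for large action sets that depend on the loss of the best action and not on the horizon. Together with a new lower bound, they determine the minimax swap regret up to constants for $\ln N\le L\le N^{1-o(1)}$, and its leading constant at non-integer powers of $\ln N$.

Three regimes are not covered by Theorem 4. For $c=1$, we do not determine the logarithmic factors in the transition near $L=N$, where the bound of Blum and Mansour (2007) takes over. For $c>1$, the matching lower bound is proved only up to $L=\exp((\ln N)^{1/3})$. The leading constant at integer values of $\beta$ also remains open.

## Appendix A. Proof of Corollary 1

Let $\Gamma=K^D/\gamma$, and call the period between two restarts an epoch. Every epoch $E$ has $L^*(E)\le\Gamma+1$, and every completed epoch has $L^*(E)\ge\Gamma$.

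Within an epoch, $Y_h\le L^*(E)$ for all $h$. Since $\gamma\le1/2$, Lemma 3 and induction on $h$ give $X_h\le3L^*(E)+K^D\le4\Gamma$. Thus the learner loses at most $4\Gamma$ in any epoch.

The restarts cut $I$ into pieces, and $R_c(I)$ is at most the sum of $R_c$ over these pieces. The first piece contributes at most $4\Gamma$. Every other piece $J$ begins with a restart, so it contributes at most $\kappa(L^*(J)+K^D)$ by Theorem 1. All of these except possibly the last are completed epochs, for which $K^D\le\gamma L^*(J)$. The claim follows from $\sum_JL^*(J)\le L^*(I)$. $\blacksquare$

## Appendix B. Proof of Corollary 2

Under the average of the product distributions, a player's expected cost is $\widehat L/T$, and her smallest expected cost under a swap is $L^{\rm sw}/T$. It therefore suffices to show that $R_c\le\delta T$.

Since $e^{\varepsilon/2}\le c\le2$, we have

$$
\kappa\le e^{\varepsilon D/4}c^{1-D}\le2e^{-\varepsilon D/4}\le\delta/2.
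$$

Also $K\le1024\ln N/\varepsilon^2$, so $K^D\le T$. As $L^*\le T$, Theorem 1 gives $R_c\le2\kappa T\le\delta T$. $\blacksquare$
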